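# Gradient Descent for Two-Layer Physics-Informed Neural Networks When Training Samples Collide

Claude

*Autonomous unpublished manuscript*

## Abstract

Global convergence theorems for two-layer ReLU³ physics-informed neural networks (PINNs) require a width of order at least $\lambda_0^{-4}$, where $\lambda_0$ is the least eigenvalue of a Gram matrix. This eigenvalue tends to zero when training samples approach one another. We ask how much width such a collision really costs, for Lipschitz data and a fixed number of samples. Collisions of pairs, and more generally of uniformly affinely independent groups, cost nothing: a width independent of $\lambda_0$ gives zero loss. For arbitrary collisions of interior samples, width $O(\lambda_0^{-2})$ suffices. The exponent $2$ cannot be lowered. For the Poisson equation in dimension $d$ with three collinear samples, gradient descent can stop at positive loss at every large width up to order $\lambda_0^{-2+2/(d+3)}$, and up to order $\lambda_0^{-2}$ if the initial weights are normalized. This failure persists at widths where the initial Gram matrix is already within a factor of two of its limit.

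## 1. Introduction

A PINN (Raissi et al., 2019) approximates the solution of

$$\mathcal Du=f\ \text{ in }\Gamma\subset\mathbb R^d,\qquad u=g\ \text{ on (part of) }\partial\Gamma \tag{1}$$

by a network $\phi(x;\theta)$. Given interior samples $x_1,\dots,x_{n_1}$, boundary samples $x_{n_1+1},\dots,x_n$ with $n=n_1+n_2$, and a weight $\nu>0$, one minimizes

$$\mathcal L(\theta)=\frac1{2n_1}\sum_{i\le n_1}\big(\mathcal D\phi(x_i;\theta)-f(x_i)\big)^2+\frac{\nu}{2n_2}\sum_{i>n_1}\big(\phi(x_i;\theta)-g(x_i)\big)^2. \tag{2}$$

Building on Du et al. (2019), Gao, Gu and Ng (2023) proved that gradient descent drives (2) to zero for wide two-layer ReLU³ networks. Up to logarithms, their width is $n^2(\lambda_0+\widetilde\lambda_0)^{-2}\min\{\lambda_0,\widetilde\lambda_0\}^{-2}$, where $\lambda_0$ and $\widetilde\lambda_0$ are the least eigenvalues of the limiting Gram matrices of the two layers. Xu et al. (2024), training only the hidden layer, obtain $\lambda_0^{-4}$ with logarithmic dependence on $n$. For smooth activations, Lyu (2026) obtains the exponent $3$. Jin and Wu (2026) estimate such eigenvalues for bias-free networks in terms of the separation of the samples. Widths that depend on a target accuracy instead of the samples are also known (Allen-Zhu et al., 2019; see arXiv:2507.16380 for PINNs), but they do not give zero loss.

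All of these zero-loss bounds blow up when two samples approach each other. In their Remark 3.4, Gao et al. argue informally that this is harmless for smooth data, because two close samples act like one. To reach zero loss, however, the network must eventually fit both. We therefore ask: **how much width does a collision of samples really cost?**

### 1.1. The Contributions

We keep the number of samples fixed and assume that $f$ and $g$ are Lipschitz.

- **Pairs cost nothing.** If the samples collide in pairs, or in uniformly affinely independent groups, the gradient flow converges to zero loss at a width independent of $\lambda_0$ (Theorem 3.4). So does gradient descent with small steps (Corollary 4.1).
- **Interior collisions cost at most $\lambda_0^{-2}$.** For arbitrary interior samples and separated boundary samples, this width gives linear convergence with a step size of constant order (Theorem 4.4).
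- **Three collinear samples can cost that much.** For a Poisson problem with polynomial data, gradient descent converges to an explicit positive loss at all large widths up to order $\lambda_0^{-2+2/(d+3)}$. With normalized initial weights it does so up to order $\lambda_0^{-2}$, which determines the threshold up to a constant factor (Theorem 5.2).

The positive results cover the heat, wave and Poisson equations. They improve the dependence on $\lambda_0$ in the bounds above. They do not improve the dependence on $n$, which in our proofs is not polynomial.

The closest failure result we know is that of Holzmüller and Steinwart (2022). There the kinks of a ReLU network start at the origin and never reach the data, and the initial Gram matrix is singular. Boursier and Flammarion (2024) obtain failure from small initialization. In our example the initialization is the standard one and the initial Gram matrix can be as good as its limit. Training itself removes the kinks that are needed. That samples can attract or repel kinks was observed by Williams et al. (2019).

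Several tools come from earlier work. Label-dependent bounds on the movement of the weights go back to Arora et al. (2019). Path-length bounds for quadratics that do not involve the condition number appear in Gupta et al. (2021). We also use the balance law of Du, Hu and Lee (2018), and treat nonsmooth flows in the manner of Davis et al. (2020).

Section 2 fixes notation. Sections 3 and 4 treat the gradient flow and gradient descent. Section 5 contains the lower bound, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

Let $d$ be the number of independent variables, time included, and assume $|x|\le\sqrt3/2$ on $\overline\Gamma$. Let $\mathcal D=P_2(\partial)+P_1(\partial)+P_0$, where $P_j$ is a real homogeneous polynomial of degree $j$ and $P_2\ne0$. The data $f,g$ are bounded by $M$ and $M$-Lipschitz. The samples are distinct, and are of two *kinds*, interior and boundary. Let $\varepsilon$ be the minimum of $1$ and the least distance between two samples of the same kind.

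Write $y=(x,\frac12)$, $w=(\bar w,b)\in\mathbb R^{d+1}$, $\theta_r=(w_r,a_r)$, and

$$\phi(x;\theta)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r\cdot y),\qquad\sigma(z)=z_+^3 .$$

Then $\mathcal L=\frac12|e|^2$, where $e_i(\theta)$ is $m^{-1/2}\sum_ra_r\psi_i(w_r)$ minus the scaled label. With $z_i=w\cdot y_i$,

$$\psi_i(w)=A_i(w)(z_i)_+,\qquad A_i=\begin{cases}n_1^{-1/2}\big(6P_2(\bar w)+3P_1(\bar w)z_i+P_0z_i^2\big),&i\le n_1,\\ (\nu/n_2)^{1/2}z_i^2,&i>n_1.\end{cases}$$

As in Gao et al. (2023), the Jacobian $J=(J_w,J_a)$ of $e$ is computed with

$$\nabla\psi_i=(z_i)_+\nabla A_i+\mathbf 1\{z_i>0\}A_iy_i, \tag{3}$$

and gradient descent is $\theta(t+1)=\theta(t)-\eta J(\theta(t))^\top e(t)$, where $e(t)=e(\theta(t))$.

Initially the $a_r$ are uniform signs and $w_r\sim\mathcal N(0,I)$, all independent. Our results also hold for the *normalized initialization*, in which $w_r$ is uniform on the unit sphere. The Gram matrices are $G=J_wJ_w^\top$ and $\widetilde G=J_aJ_a^\top$. Their initial expectations are $G^\infty$ and $\widetilde G^\infty$, and

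$$K=G^\infty+\widetilde G^\infty,\qquad\lambda_0=\lambda_{\min}(G^\infty).$$

Constants $c,C,m_0$ may depend on $d,\mathcal D,\nu,n,M$, on a failure probability $\delta$, and on a parameter $q\in(0,1]$. **They do not otherwise depend on the positions of the samples**, nor on $m$ or $\eta$. Each proof uses a bounded number of likely events, and we give each a fixed fraction of $\delta$ as its failure probability.

## 3. Continuous Time Analysis

Let $J_\vartheta$ be the Jacobian obtained by replacing the indicator in (3), for neuron $r$ and sample $i$, with a number $\vartheta_{ri}\in[0,1]$. A *gradient flow* is a locally absolutely continuous curve such that, for almost every $t$,

$$\dot\theta=-J_\vartheta^\top e,\qquad\vartheta_{ri}=\mathbf 1\{w_r\cdot y_i>0\}\ \text{ whenever }w_r\cdot y_i\ne0. \tag{4}$$

The admissible velocities form a nonempty, compact, convex set that is upper semicontinuous in $\theta$. Hence solutions exist and can be continued while they stay bounded (Filippov, 1988). Our statements hold for all solutions.

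**Definition 3.1.** The samples are *$q$-regular* if those of each kind can be split into groups, each with one member chosen as its centre, such that:

1. samples of the same kind in different groups are at least $q$ apart;
2. in each group, the unit vectors $\xi_j$ from the centre to the other members satisfy $|\sum_jv_j\xi_j|\ge q|v|$ for all $v$.

Distances within a group, and distances between interior and boundary samples, may be arbitrarily small. In particular, the samples are $q$-regular whenever every three of the same kind have diameter at least $2q$: pair up those at distance less than $q$.

Define an invertible matrix $T$ by $(Te)_i=e_i$ if $x_i$ is a centre, and $(Te)_i=(e_i-e_k)/|x_i-x_k|$ if $x_i$ is another member of the group with centre $x_k$. Put $Z=Te$ and $\chi=T\psi$. These divided differences remove the degeneracy of the Gram matrix.

**Lemma 3.2.** *For $q$-regular samples, $|\chi(w)|\le C|w|^3$ and $T\widetilde G^\infty T^\top=\mathbb E\chi\chi^\top\succeq c_0I$ for a constant $c_0>0$.*

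For $j=1,\dots,n$, let $\gamma_j=m^{-4^{-j}}$, $R_j=\gamma_j^{1/3}\sqrt m$, and

$$\mathcal G_j=\{\theta:\ |\theta-\theta(0)|\le\gamma_j\sqrt m,\ \ |a_r|\le2\text{ and }|w_r|\le2\log m\text{ for all }r\}.$$

**Lemma 3.3.** *Let the samples be $q$-regular and $m\ge m_0$. There is a constant $R_0$ such that, with probability at least $1-\delta$, we have $\max_r|w_r(0)|\le\log m$, $|Z(\theta(0))|\le R_0$, and*

$$|Z(\theta)|\le R_j,\qquad T\widetilde G(\theta)T^\top\succeq\tfrac12c_0I\qquad\text{for all }j\le n\text{ and }\theta\in\mathcal G_j .$$

**Theorem 3.4.** *There is $m_0=m_0(d,\mathcal D,\nu,n,M,q,\delta)$ such that, for every $q$-regular sample set and every $m\ge m_0$, with probability at least $1-\delta$ every gradient flow from $\theta(0)$ exists for all time and satisfies*

$$\mathcal L(\theta(t))\le\exp(-c\varepsilon^2t)\,\mathcal L(\theta(0)).$$

Thus $\varepsilon$ enters the training time but not the width. The usual argument bounds the length of the trajectory by the initial residual divided by the least singular value of $J$, which blows up in a collision. We instead cut the trajectory into $n$ stages, one for each singular value of $T^{-1}$. A small singular value governs the motion only after the residual has become correspondingly small, and the two factors cancel. The proof is in Appendix A.3.

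## 4. Discrete Time Analysis

Theorem 3.4 passes to gradient descent by a compactness argument.

**Corollary 4.1.** *On the event of Theorem 3.4, gradient descent converges geometrically to zero loss for every sufficiently small $\eta>0$. The admissible $\eta$ may depend on the samples and on $\theta(0)$.*

We now allow arbitrary interior samples and steps of constant size. Put $\rho_r=1+|w_r(0)|$ and

$$\mathcal B_R=\{\theta:\ |\theta_r-\theta_r(0)|\le R\rho_r^3/\sqrt m\ \text{ for all }r\}.$$

The next lemma is a form of the standard stability estimate for Gram matrices.

**Lemma 4.2.** *Fix $R\ge2$ and let $m\ge C_R$. With probability at least $1-\delta$, every step that starts in $\mathcal B_R$ satisfies*

$$|\theta_r(t+1)-\theta_r(t)|\le C_0\,\eta|e(t)|\,\rho_r^3/\sqrt m, \tag{5}$$

*where $C_0$ does not depend on $R$. If the step also ends in $\mathcal B_R$, then*

$$|e(t+1)-(I-\eta K)e(t)|\le C_R\,\eta|e(t)|/\sqrt m. \tag{6}$$

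The new ingredient is that $K^{-1}$ stays bounded on Lipschitz residuals, although its norm blows up. Write

$$\|e\|_{\rm Lip}=\max_i|e_i|+\max_{i<j\le n_1}\frac{|e_i-e_j|}{|x_i-x_j|}.$$

**Lemma 4.3.** *If the boundary samples are at least $q$ apart, then*

$$c\varepsilon\le\lambda_0\le C\varepsilon,\qquad|K^{-1}e|\le C\|e\|_{\rm Lip}\quad\text{for all }e\in\mathbb R^n .$$

**Theorem 4.4.** *Let the boundary samples be at least $q$ apart, and let the interior samples be arbitrary. If $m\ge C\lambda_0^{-2}$ and $0<\eta\le1/\|K\|$, then with probability at least $1-\delta$,*

$$\mathcal L(\theta(t))\le(1-\eta\lambda_0/2)^{2t}\,\mathcal L(\theta(0))\qquad\text{for all }t\in\mathbb N .$$

*Proof.* For interior samples, $|\psi_i-\psi_j|\le C|w|^3|x_i-x_j|$. The signs $a_r(0)$ are independent and $f$ is Lipschitz, so $\mathbb E\|e(0)\|_{\rm Lip}^2\le C$. By Lemma 4.3 and Markov's inequality we may assume $\sqrt n\,|K^{-1}e(0)|\le C_1$. If $(\mu_k,u_k)$ are the orthonormal eigenpairs of $K$, then

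$$\eta\sum_{t\ge0}|(I-\eta K)^te(0)|\le\sum_k\frac{|u_k\cdot e(0)|}{\mu_k}\le C_1 .$$

Take $R=2+2C_0C_1$, and take $m$ so large that $C_R/\sqrt m\le\lambda_0/2$. Suppose $\theta(0),\dots,\theta(t')\in\mathcal B_R$, and put $\Sigma=\eta\sum_{t\le t'}|e(t)|$. Since $\|I-\eta K\|\le1-\eta\lambda_0$, Duhamel's formula and (6) give

$$\Sigma\le C_1+\lambda_0^{-1}\cdot\tfrac12\lambda_0\Sigma .$$

Thus $\Sigma\le2C_1$, and (5) gives $\theta(t'+1)\in\mathcal B_R$. By induction (6) holds at every step, so $|e(t+1)|\le(1-\eta\lambda_0/2)|e(t)|$. ∎

Since $\|K\|\le C$, the step size need not shrink as the samples collide.

## 5. Three Collinear Samples

The initial Gram matrix is reliable at a much smaller width than Theorem 4.4 requires.

**Lemma 5.1.** *If $m\ge C/\lambda_0$, then $\frac12G^\infty\preceq G(\theta(0))\preceq\frac32G^\infty$ with probability at least $1-\delta$.*

That width is nevertheless not enough for training. Let $d\ge2$ and $\mathcal D=\Delta$. Let $\xi,\xi'$ be orthogonal unit vectors, and take

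$$\Gamma=\{|x|<\tfrac12,\ |x-\tfrac18\xi'|>\tfrac18\},\qquad x_j=(j-\tfrac32)\varepsilon\xi\quad(j=1,2,3),\qquad x_4=0 .$$

The first three samples are interior and $x_4$ is on the boundary. By Lemma 4.3, $\lambda_0$ is of order $\varepsilon$.

**Theorem 5.2.** *For every $\nu>0$ and $\delta\in(0,1)$ there are real numbers $f_0,g_0$ and positive constants $c,\eta_0,m_0$ with the following property. Let $f$ be $1$-Lipschitz with $f(0)=f_0$, let $g\equiv g_0$, and let $0<\eta\le\eta_0$. If*

$$m_0\le m\le c\,\varepsilon^{-2+2/(d+3)},$$

*then with probability at least $1-\delta$ gradient descent converges and*

$$\lim_{t\to\infty}\mathcal L(\theta(t))=\mathcal L_*:=\tfrac1{36}\big(f(x_1)-2f(x_2)+f(x_3)\big)^2 .$$

*For the normalized initialization the same holds whenever $m_0\le m\le c\varepsilon^{-2}$.*

For $f=f_0+(\xi\cdot x)^2$ the limit is $\varepsilon^4/9$, and for $f=f_0+|\xi\cdot x|$ it is $\varepsilon^2/36$. The global minimum is zero, because $\psi_1,\dots,\psi_4$ are linearly independent and so four neurons can interpolate.

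The mechanism is as follows. The function $\Delta\phi$ is piecewise affine, so it can fit a nonzero second difference only if it has a kink between $x_1$ and $x_3$. We choose $f_0$ and $g_0$ so that the mean interior residual changes sign once, early in training. Neurons with $a_r>0$ and $a_r<0$ are pushed in opposite directions, and the change of sign lets both families be swept away in turn. Every neuron ends up active at all four samples or inactive at all four, and the rest of training cannot bring one back. The proof is in Appendix C.2.

**Remark 5.3.** The example satisfies the hypotheses of Theorem 4.4 on the samples and data. Hence no exponent below $2$ is valid in that theorem for all $d$. For the normalized initialization, none is valid in any dimension $d\ge2$. Moreover, for $C\lambda_0^{-1}\le m\le c\lambda_0^{-2+2/(d+3)}$, Lemma 5.1 shows that the network linearized at $\theta(0)$ converges to zero loss. The network itself does not, although the proof shows that no neuron moves by more than $C(\log m)^3/\sqrt m$.

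## 6. Conclusion

The width that gradient descent needs depends on how the Gram matrix degenerates. A colliding pair asks only for a slope, which all active neurons can supply, and the intuition of Gao et al. is correct there. A third collinear sample can ask for a kink. The width must then be large enough that training does not sweep all kinks out of the cluster.

Several questions remain open. We have proved the lower bound for the Poisson equation, but not for the heat equation. For Gaussian weights in a fixed dimension, a gap of $2/(d+3)$ separates the two exponents. It would also be useful to have an explicit step size in Corollary 4.1, and constants polynomial in $n$.

## A. Technical Proofs for Section 3

### A.1. Proof of Lemma 3.2

Integrating along the segment from a sample to its centre gives

$$\chi_i(w)=\int_0^1p_{i,s}(w)\,\mathbf 1\{w\cdot y_{i,s}>0\}\,ds, \tag{7}$$

where the $p_{i,s}$ are cubic forms with bounded coefficients and $\frac12\le|y_{i,s}|\le1$. For a centre, (7) holds with a constant integrand. This proves the upper bound.

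Suppose the lower bound fails. Then $\mathbb E(v\cdot\chi)^2\to0$ along a sequence of $q$-regular sample sets and unit vectors $v$. Pass to a subsequence along which the grouping is fixed and the samples, the directions $\xi_j$ and $v$ converge. A divided difference whose two points merge tends to the derivative $\partial_{\xi_j}$ at the centre. So $v\cdot\chi(w)$ converges almost everywhere to the value on $\sigma(w\cdot y)$ of a functional $\sum_xQ_x(\partial)|_x$. Here $x$ runs over the distinct limit points and $\deg Q_x\le3$. By Fatou's lemma and homogeneity, this value is zero for almost every $w$.

It is a piecewise polynomial in $w$, and distinct points $x$ give distinct hyperplanes $z:=w\cdot y=0$. Across the hyperplane of $x$, the polynomial changes by

$$\sum_{k=0}^3\frac{3!}{(3-k)!}\,Q_{x,k}(\bar w)\,z^{3-k},$$

where $Q_{x,k}$ is the part of $Q_x$ of degree $k$. Since $(\bar w,z)$ are coordinates on $\mathbb R^{d+1}$, every $Q_x$ vanishes.

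On the other hand, the $n$ limiting functionals are linearly independent. Different groups of one kind stay apart, and two members of a group can merge only at its centre. After undoing the differences whose points do not merge, the functionals at any one point have, up to nonzero factors, distinct symbols from the list

$$1,\qquad\xi_j\cdot\zeta,\qquad P(\zeta),\qquad(\xi'_j\cdot\zeta)P(\zeta),$$

where $P=P_2+P_1+P_0$ and each of the families $(\xi_j)$, $(\xi_j')$ is independent. The four types have degrees $0,1,2,3$, so the symbols are independent. Hence the limit of $v$ is zero, a contradiction. ∎

### A.2. Proof of Lemma 3.3

The bound on $\max_r|w_r(0)|$ is a Gaussian tail estimate. The divided differences of the labels are bounded and the signs are independent, so $\mathbb E|Z(\theta(0))|^2\le C$. By Chebyshev's inequality and Lemma 3.2 we may assume $T\widetilde G(\theta(0))T^\top\succeq\frac34c_0I$.

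If $|w|,|w'|\le2\log m$ and $0<h\le1$, then (7) gives

$$|\chi_i(w')-\chi_i(w)|\le C(\log m)^3\Big(\frac{|w'-w|}h+\int_0^1\mathbf 1\{|w\cdot y_{i,s}|\le h\}\,ds\Big).$$

Take $w=w_r(0)$, $w'=w_r$ and $h=\sqrt{\gamma_j}$, and average over $r$. On $\mathcal G_j$ the first term in the bracket averages to at most $\gamma_j/h$. The second depends only on the initialization and has expectation at most $Ch$. By Markov's inequality we may therefore assume that, for all $j$ and $\theta\in\mathcal G_j$,

$$\frac1m\sum_r|\chi(w_r)-\chi(w_r(0))|\le C\sqrt{\gamma_j}\,(\log m)^3 .$$

Also $\frac1m\sum_r|a_r-a_r(0)|\le\gamma_j$. Thus $|Z(\theta)-Z(\theta(0))|\le C\sqrt{m\gamma_j}(\log m)^3=o(R_j)$. The matrix $T\widetilde GT^\top=\frac1m\sum_r\chi(w_r)\chi(w_r)^\top$ changes by at most $C\sqrt{\gamma_j}(\log m)^6=o(1)$. ∎

### A.3. Proof of Theorem 3.4

Work on the event of Lemma 3.3. An absolutely continuous function $z(t)$ has $\dot z=0$ almost everywhere on $\{z=0\}$. Hence along a flow $\dot e=J_\vartheta\dot\theta$ and

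$$\dot{\mathcal L}=-|\dot\theta|^2. \tag{8}$$

Euler's identity $w\cdot\nabla\psi_i=3\psi_i$ holds for every $\vartheta$ allowed in (4), so $|w_r|^2-3a_r^2$ is conserved.

Put $V=T^{-\top}e$. In $\mathcal G_n$ we have $|\dot a|^2=V^\top T\widetilde GT^\top V$ and $\dot a_r=-m^{-1/2}V\cdot\chi(w_r)$. Therefore

$$|\dot\theta|\ge c|V|,\qquad|\dot a_r|\le Cm^{-1/2}(\log m)^3|\dot\theta|. \tag{9}$$

Let $s_1\ge\dots\ge s_n$ be the singular values of $T^{-1}$, and let $s_{n+1}=0$. Put $t_0=0$ and

$$t_j=\inf\{t\ge t_{j-1}:\ |e(t)|\le2R_js_{j+1}\}.$$

Stage $j$ is the interval $[t_{j-1},t_j)$. It begins with $|e|\le2R_{j-1}s_j$; for $j=1$ this follows from $e=T^{-1}Z$. We show by induction that stage $j$ stays in $\mathcal G_j$ and has path length at most $CR_{j-1}$.

Consider stage $j$ up to a possible first exit from $\mathcal G_j$. The component of $e=T^{-1}Z$ along the left singular vectors of index greater than $j$ has norm at most $s_{j+1}R_j\le|e|/2$. The remaining component has norm at least $|e|/2$, so $|V|\ge s_j|e|/2$. By (8) and (9),

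$$-\frac d{dt}|e|=\frac{|\dot\theta|^2}{|e|}\ge cs_j|\dot\theta| .$$

The length of this part of the path is thus at most $C|e(t_{j-1})|/s_j\le CR_{j-1}$.

Since $\gamma_{j-1}^{1/3}=\gamma_j^{4/3}$ for $j\ge2$, the total length since time zero is at most $C(R_0+\dots+R_{j-1})=o(\gamma_j\sqrt m)$. By (9), $|a_r-a_r(0)|=o(1)$. The conservation law then gives $|w_r|\le1+\log m$. For $m\ge m_0$ the path therefore stays at distance at least $\frac12$ from the complement of $\mathcal G_j$, and no exit occurs. This completes the induction.

The stages cover all times at which $e\ne0$, and the flow is constant once $e=0$. So the flow is global and stays at distance at least $\frac12$ from the complement of $\mathcal G_n$. Finally, $s_n=1/\|T\|\ge c\varepsilon$, so (8) and (9) give $\dot{\mathcal L}\le-c\varepsilon^2\mathcal L$. ∎

## B. Technical Proofs for Section 4

### B.1. Proof of Corollary 4.1

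Here the samples, $m$ and $\theta(0)$ are fixed, and constants may depend on them. Choose $\mu>0$ with $\widetilde G\succeq\mu I$ on $\mathcal G_n$. Assign time $\eta t$ to the $t$-th iterate and interpolate linearly.

Consider any sequence of runs with $\eta\to0$ that stay in $\mathcal G_n$ and whose durations tend to $\tau$. Let $\kappa>0$ be the starting residual norm of each run. Since $|e(t+1)-e(t)|\le C\eta|e(t)|$, the curves $\theta$, $v=(\theta-\theta_{\rm start})/\kappa$ and $\hat e=e/\kappa$ are uniformly bounded and uniformly Lipschitz. Along a subsequence:

- these three curves converge uniformly;
- each $w_r\cdot y_i/\kappa$ converges uniformly to a Lipschitz function $\hat z_{ri}$, or to $\hat z_{ri}=\pm\infty$;
- the indicators used by the algorithm converge weak-$*$ to functions $\vartheta_{ri}$ with values in $[0,1]$, equal to $\mathbf 1\{\hat z_{ri}>0\}$ almost everywhere on $\{\hat z_{ri}\ne0\}$.

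In the limit, $\dot v=-J_\vartheta^\top\hat e$. The derivative of $(w_r\cdot y_i)_+/\kappa$ converges weak-$*$ to $\vartheta_{ri}\,y_i\cdot\dot v_{w_r}$, because $y_i\cdot\dot v_{w_r}=0$ almost everywhere on $\{\hat z_{ri}=0\}$. The product rule then gives $\dot{\hat e}=J_\vartheta\dot v$. Since $J_\vartheta J_\vartheta^\top\succeq\widetilde G$, we obtain

$$|\hat e(\tau)|\le\exp(-\mu\tau). \tag{10}$$

If $\kappa$ is constant along the sequence, the limiting curve $\theta$ is a gradient flow.

By (10) and contradiction, for all small $\eta$ every block of $\lceil1/(\mu\eta)\rceil$ steps inside $\mathcal G_n$ at least halves $|e|$. Such a block, or any initial part of it, has length at most $C'$ times its starting residual norm.

Choose $\tau_1$ with $4C'\exp(-\mu\tau_1)|e(0)|<\frac14$. For small $\eta$, the run from $\theta(0)$ stays at distance at least $\frac14$ from the complement of $\mathcal G_n$ for $\lceil\tau_1/\eta\rceil$ steps. Otherwise a limit of stopped runs would be a flow contradicting Appendix A.3. By (10), its residual norm is then at most $2\exp(-\mu\tau_1)|e(0)|$. The subsequent blocks have total length less than $\frac14$. So they all stay in $\mathcal G_n$, and each halves the residual. ∎

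### B.2. Proof of Lemma 4.2

Let $\mathcal N_R$ be the set of $r$ such that $|w_r(0)\cdot y_i|\le R\rho_r^3/\sqrt m$ for some $i$. The direction of $w_r(0)$ is uniform and independent of its length. Hence

$$\mathbb E\big[\rho_r^6\mathbf 1\{r\in\mathcal N_R\}\big]\le CRm^{-1/2}\,\mathbb E\big[\rho_r^9/|w_r(0)|\big]\le CRm^{-1/2}.$$

By a tail bound and the inequalities of Markov and Chebyshev, we may assume

$$\max_r\rho_r\le\log m,\qquad\sum_r\rho_r^8\le Cm,\qquad\sum_{r\in\mathcal N_R}\rho_r^6\le CR\sqrt m, \tag{11}$$

and $\|J(\theta(0))J(\theta(0))^\top-K\|\le C/\sqrt m$.

For large $m$, every point of $\mathcal B_R$ has $|a_r|\le2$ and $|w_r|\le\rho_r$. The block of $\sqrt mJ$ belonging to neuron $r$ is then bounded by $C\rho_r^3$, which proves (5). If $r\notin\mathcal N_R$, no indicator of that neuron changes in $\mathcal B_R$, and its block changes by at most $CR\rho_r^5/\sqrt m$. By (11),

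$$\|J(\theta')J(\theta)^\top-K\|\le C_R/\sqrt m\qquad\text{for all }\theta,\theta'\in\mathcal B_R. \tag{12}$$

On a segment in parameter space, each $w_r\cdot y_i$ vanishes either identically or at most once. So $e(t+1)-e(t)=-\eta\bar JJ(\theta(t))^\top e(t)$, where $\bar J$ is the average of $J$ over the step. Since $\mathcal B_R$ is convex, (12) gives (6). ∎

### B.3. Proof of Lemma 4.3

**Reduction to one dimension.** Fix $v\in\mathbb R^n$, and let

$$\ell(U)=n_1^{-1/2}\sum_{i\le n_1}v_i\,\mathcal DU(x_i)+(\nu/n_2)^{1/2}\sum_{i>n_1}v_iU(x_i),\qquad\Phi(\omega,s)=\ell\big((\omega\cdot x-s)_+^2\big).$$

Write $w\cdot y=|\bar w|(\omega\cdot x-s)$ with $|\omega|=1$. The law of $(\omega,s)$ has a positive continuous density. Keeping only the derivative in $b$, we get

$$v^\top G^\infty v\ge\tfrac94\,\mathbb E\big[|\bar w|^4\Phi(\omega,s)^2\big]\ge c\int_{S^{d-1}}\int_{-2}^2\Phi^2\,ds\,d\omega .$$

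For a small constant $c_1$, at least half of all directions satisfy $|P_2(\omega)|\ge c_1$ and $|\omega\cdot(x_i-x_j)|\ge c_1|x_i-x_j|$ for all $i,j$. Choose one of them with

$$N:=\|\Phi(\omega,\cdot)\|_{L^2(-2,2)}\le C(v^\top G^\infty v)^{1/2}.$$

Let $h\in H^3(-2,2)$. After cutting $h$ off near $-2$, without changing it on $[-1,1]$, we have $h(\tau)=\frac12\int_{-2}^2 h'''(s)(\tau-s)_+^2\,ds$. Therefore

$$|\ell(h(\omega\cdot x))|\le CN\|h\|_{H^3}. \tag{13}$$

On such functions $\mathcal D$ acts as $\mathcal D_\omega h=P_2(\omega)h''+P_1(\omega)h'+P_0h$. Put $\tau_i=\omega\cdot x_i$.

**Boundary coefficients.** Fix $k>n_1$ and let $r=c_1q/(n+1)$. One of the $n$ sets $\{jr<|\tau-\tau_k|<(j+1)r\}$, $1\le j\le n$, contains no $\tau_i$. Solve $\mathcal D_\omega h=0$ with $h(\tau_k)=1$ and $h'(\tau_k)=0$, and cut $h$ off within that set. The result has bounded $H^3$ norm, satisfies $\mathcal D_\omega h=0$ at all interior samples, and vanishes at the other boundary samples. By (13), $|v_k|\le CN$.

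**Interior coefficients.** Take a Euclidean minimum spanning tree of the interior samples, rooted at $x_1$. For $2\le i\le n_1$, let $\pi(i)$ be the parent of $i$, let $l_i=|x_i-x_{\pi(i)}|$, and let $S_i$ be the subtree rooted at $i$. By minimality, $S_i$ is at distance at least $l_i$ from the other interior samples. The function

$$k_i(\tau)=\Big(1-\frac{\min_{j\in S_i}|\tau-\tau_j|}{c_1l_i}\Big)_+$$

therefore equals $\mathbf 1\{j\in S_i\}$ at each interior $\tau_j$. It also satisfies $\|k_i\|_{H^1}^2\le C/l_i$. For the root take $S_1=\{1,\dots,n_1\}$, $l_1=1$ and $k_1\equiv1$. The solution of $\mathcal D_\omega h=k_i$ with zero Cauchy data has $\|h\|_{H^3}\le C\|k_i\|_{H^1}$. By (13) and the bound on the boundary coefficients,

$$\Big|\sum_{j\in S_i}v_j\Big|\le CN\,l_i^{-1/2}.$$

For boundary indices put $l_i=1$, and let $\Lambda=\operatorname{diag}(l_i)$. Define $(De)_i=e_i-e_{\pi(i)}$ for $2\le i\le n_1$, and $(De)_i=e_i$ otherwise. If $v=D^\top\varphi$, then $\varphi_i=\sum_{j\in S_i}v_j$ for interior $i$, and $\varphi_i=v_i$ for boundary $i$. We have thus proved

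$$DKD^\top\succeq DG^\infty D^\top\succeq c\Lambda. \tag{14}$$

In particular $\lambda_0\ge c\varepsilon$.

**The inverse.** For interior $i,j$, the gradients of $a\psi_i(w)$ and $a\psi_j(w)$ at initialization differ by at most $C(1+|w|)^3|x_i-x_j|$, unless $z_i$ and $z_j$ have different signs. That event is independent of $|w|$ and has probability at most $C|x_i-x_j|$. Hence

$$|K_{ik}-K_{jk}|\le C|x_i-x_j|\qquad\text{for all }k. \tag{15}$$

If $\varepsilon<q$, testing $K$ on the closest interior pair gives $\lambda_0\le C\varepsilon$. If $\varepsilon\ge q$, this bound is trivial.

By (15), the matrix $B=\Lambda^{-1}DKD^\top$ has bounded entries. By (14), $\det B\ge c^n$. Cramer's rule gives $\|B^{-1}\|\le C$, and so

$$|K^{-1}e|=|D^\top B^{-1}\Lambda^{-1}De|\le C|\Lambda^{-1}De|\le C\|e\|_{\rm Lip}.\qquad∎$$

## C. Technical Proofs for Section 5

### C.1. Proof of Lemma 5.1

Let $W(w)=(G^\infty)^{-1/2}\nabla\psi(w)$, an $n\times(d+1)$ matrix. Then $\mathbb EWW^\top=I$, and $W$ is homogeneous of degree two with $\|W\|_F^2\le C/\lambda_0$ on the unit sphere. By the independence of length and direction,

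$$\mathbb E\|W\|_F^4\le C\lambda_0^{-1}\,\mathbb E\|W\|_F^2=Cn/\lambda_0 .$$

Thus $\mathbb E\|\frac1m\sum_rW(w_r)W(w_r)^\top-I\|_F^2\le C/(m\lambda_0)$, and Markov's inequality applies. ∎

### C.2. Proof of Theorem 5.2

We may assume $\varepsilon\le m^{-1/2}$. Terms $o(1)$ tend to zero as $m\to\infty$, uniformly in $\varepsilon$, $\eta$, $f$, the time and the neuron. Write $z=z_4=b/2$. For $j\le3$,

$$z_j=z+(j-\tfrac32)\varepsilon\,\xi\cdot\bar w,\qquad\psi_j=2\sqrt3\,|\bar w|^2(z_j)_+,\qquad\psi_4=\sqrt\nu\,z_+^3 .$$

Put $U=\big((e_1+e_2+e_3)/\sqrt3,\ e_4\big)$.

**Step 1: choice of the data.** Let $K^0$ be the matrix $K$ evaluated at $\varepsilon=0$. The argument for (15) gives $\|K-K^0\|\le C\varepsilon$. The matrix $K^0$ vanishes on $\{U=0\}$. On the orthogonal complement it acts, in the coordinates $U$, by

$$H_{ik}=\mathbb E[\varphi_i\varphi_k+\nabla\varphi_i\cdot\nabla\varphi_k],\qquad\varphi_1=6|\bar w|^2z_+,\quad\varphi_2=\sqrt\nu\,z_+^3 .$$

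The matrix $H$ is positive definite and $H_{12}>0$. So it has eigenvalues $\mu_1>\mu_2>0$, and both eigenvectors have a nonzero first component. We can therefore choose $u\in\mathbb R^2$ such that the first component of $\exp(-sH)u$ is $\beta'(s)$, where

$$\beta(s)=4-5\exp(-\mu_1s)+\exp(-\mu_2s).$$

This function increases from $\beta(0)=0$ to a maximum $\beta(s_*)=4+h$ with $0<h<1$, and then decreases to $4$.

Let $\kappa=\min\{h/60,\mu_2h/13\}$. Choose $S>s_*$ such that $|\exp(-sH)u|\le\kappa/2$ and $\beta(s)\le4+\kappa$ for $s\ge S$. Put

$$t_1=\lceil S/\eta\rceil,\qquad\Delta\beta_t=\beta(\eta(t+1))-\beta(\eta t),\qquad(f_0,\sqrt\nu g_0)=-Fu,$$

where $F$ is a large constant. Then $e(0)=F(u_1/\sqrt3,u_1/\sqrt3,u_1/\sqrt3,u_2)+e'$. We may assume that $|e'|$ is bounded by a constant independent of $F$.

Take $\eta_0\le\min\{1,1/\mu_1\}$. While the iterates stay in $\mathcal B_R$, (6) gives

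$$|e(t+1)-(I-\eta K^0)e(t)|\le o(1)\,\eta|e(t)|,$$

and hence $|e(t)|\le2|e(0)|$ for $t\le t_1$. By (5) and induction, the iterates do stay in $\mathcal B_R$ up to time $t_1$, for a suitable constant $R=R(F)\ge2$. Thus $e(t)=(I-\eta K^0)^te(0)+o(1)$ on this interval. The Euler scheme for $\exp(-sH)u$ has error $O(\eta)$ there. Choosing $\eta_0$ small, then $F$ large, then $m_0$ large, we obtain

$$|U(t_1)|\le\kappa F,\qquad\sum_{t<t_1}\max_{j\le3}\Big|\frac{\sqrt3\,\eta\,e_j(t)}F-\Delta\beta_t\Big|\le\kappa. \tag{16}$$

We also require $\eta_0\sup|\beta'|\le\kappa$.

**Step 2: motion of one neuron.** Drop the index $r$. The update of the bias is

$$z(t+1)=z(t)-\frac{\eta a}{2\sqrt m}\Big(|\bar w|^2\sum_{j\le3}\sqrt3\,e_j\mathbf 1\{z_j>0\}+\tfrac32\sqrt\nu\,e_4z_+^2\Big).$$

Up to time $t_1$ we have $a=a(0)+o(1)$. Since $|\nabla_{\bar w}\psi_i|\le C|\bar w||w|$, we also have $|\bar w|=(1+o(1))|\bar w(0)|$. Set

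$$\Pi(t)=\prod_{s<t}\Big(1-\frac{3\sqrt\nu\,\eta\,a(s)e_4(s)z(s)_+}{4\sqrt m}\Big)=1+o(1),$$

$$X(t)=\frac{2\sqrt m\,z(t)}{3F|\bar w(0)|^2\,\Pi(t)},\qquad\omega=\frac{2\sqrt m\,\varepsilon}{F|\bar w(0)|}.$$

The factor $\Pi$ absorbs the boundary term, and we get

$$X(t+1)-X(t)=-(a(0)+o(1))\,\frac\eta{3F}\sum_{j\le3}\sqrt3\,e_j\mathbf 1\{z_j>0\}. \tag{17}$$

Let $N_t$ be the number of positive $z_j(t)$ with $j\le3$. By (16),

$$X(t+1)-X(t)=-a(0)\frac{N_t}3\Delta\beta_t+\epsilon_t,\qquad\sum_{t<t_1}|\epsilon_t|\le2\kappa. \tag{18}$$

Since $|z_j-z|\le\frac32\varepsilon|\bar w|$, the neuron is active at all four samples when $X\ge\omega$, and $N_t=0$ when $X\le-\omega$. If $N_t=0$, then also $z=(z_1+z_2)/2\le0$. The whole gradient of the neuron then vanishes, and it never moves again. Call the neuron *alive* if $N_t\ge1$ for all $t\le t_1$.

**Step 3: the kinks are swept out.** We claim that, with high probability, every alive neuron satisfies

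$$X(t_1)\ge\omega+h/4. \tag{19}$$

An alive neuron has $X(t)>-\omega$ and $N_t/3\in[\frac13,1]$ for all $t\le t_1$. If $a(0)=1$, sum (18) from $\lceil s_*/\eta\rceil$ onwards, where $\Delta\beta_t\le0$. This gives

$$X(t_1)\ge-\omega+\tfrac13(h-2\kappa)-2\kappa .$$

If $a(0)=-1$, sum from $0$. The positive increments of $\beta$ add up to at least $4$, and the negative ones have total size at most $h<1$. This gives

$$X(t_1)\ge-\omega+\tfrac43-1-2\kappa .$$

In both cases (19) follows if $\omega\le\kappa$.

Now let $\omega>\kappa$. The total variation of $\beta$ is less than $6$, so (19) holds if $X(0)>\omega+7$. If $X(0)\le-\omega$, the neuron is not alive. In the remaining case,

$$|\bar w(0)|\le C\sqrt m\,\varepsilon\qquad\text{and}\qquad|b(0)|\le C\varepsilon|\bar w(0)| .$$

This set has volume at most $C\varepsilon(\sqrt m\,\varepsilon)^{d+1}$. The probability that some Gaussian neuron lies in it is therefore at most $Cm^{(d+3)/2}\varepsilon^{d+2}$. This is as small as we wish when $m\le c\varepsilon^{-2+2/(d+3)}$ and $c$ is small. For the normalized initialization, the set misses the unit sphere as soon as $m\le c\varepsilon^{-2}$. This proves (19).

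**Step 4: no kink returns.** From time $t_1$, consider an auxiliary gradient descent in which the other neurons are deleted and the positive parts are dropped for the alive ones. In this model $\Delta\phi$ is affine. With $Y=\sqrt3(e_3-e_1)/(2\varepsilon)$, its loss is

$$\tfrac12|U|^2+\tfrac13\varepsilon^2Y^2+\mathcal L_* .$$

Up to an additive constant, $(U,Y)=m^{-1/2}\sum_{r\text{ alive}}a_rp(w_r)$, where

$$p(w)=\big(6|\bar w|^2z_2,\ \sqrt\nu\,z^3,\ 6|\bar w|^2\,\xi\cdot\bar w\big).$$

Since $\varepsilon\le m^{-1/2}$ and $R\ge2$, a neuron outside the set $\mathcal N_R$ of Appendix B.2 is alive exactly when $z(0)>0$. By (11) and the Lipschitz bound on $f$, the quantity $Y(t_1)$ differs by at most a constant from

$$m^{-1/2}\sum_ra_r(0)\,p_3(w_r(0))\,\mathbf 1\{b_r(0)>0\}.$$

This sum has mean zero and bounded variance. So we may assume $|Y(t_1)|\le C_2$.

The argument for (12) shows that, on any fixed box $\mathcal B_{R'}$, products of two Jacobians of $(U,Y)$ equal $\operatorname{diag}(H,\mu_3)+o(1)$. Here $\mu_3=\mathbb E[(p_3^2+|\nabla p_3|^2)\mathbf 1\{z>0\}]>0$. The off-diagonal block vanishes because $p_3$ is odd in $\bar w$, while $\varphi_1$ and $\varphi_2$ are even. Put $\zeta=\frac23\varepsilon^2Y$. Steps within $\mathcal B_{R'}$ then satisfy

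$$|U(t+1)|\le|U(t)|-\eta\mu_2|U(t)|+o(1)\,\eta\big(|U(t)|+|\zeta(t)|\big),$$

$$|Y(t+1)|\le|Y(t)|-\eta\mu_3|\zeta(t)|+o(1)\,\eta\big(|U(t)|+|\zeta(t)|\big).$$

Suppose the iterates stay in $\mathcal B_{R'}$ up to time $t'$. Put $I_1=\eta\sum_{t=t_1}^{t'}|U(t)|$ and $I_2=\eta\sum_{t=t_1}^{t'}|\zeta(t)|$. Sum the two inequalities over $t_1\le t<t'$, and use $\eta\mu_2\le1$ and $\frac23\eta\mu_3\varepsilon^2\le1$ to include the terms at $t'$. We get

$$\mu_2I_1\le\kappa F+o(1)(I_1+I_2),\qquad\mu_3I_2\le C_2+o(1)(I_1+I_2).$$

For large $m$ it follows that

$$I_1\le2\kappa F/\mu_2,\qquad I_2\le2C_2/\mu_3. \tag{20}$$

Between times $t_1$ and $t'+1$, neuron $r$ moves by at most $C(I_1+I_2)\rho_r^3/\sqrt m$, with $C$ independent of $R'$. For a large enough constant $R'$ the induction therefore continues, and (20) holds for all $t'$.

By (20) and $|\nabla_{\bar w}p|\le C|\bar w||w|$, the estimates for $a$, $|\bar w|$ and $\Pi$ in Step 2 hold for all time. So does (17), with all indicators equal to one. Hence, for every $t\ge t_1$,

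$$|X(t)-X(t_1)|\le(1+o(1))\,2\kappa/\mu_2<h/4 .$$

By (19), every alive neuron remains active at all four samples. The auxiliary iteration is therefore the true gradient descent. Finally, (20) shows that the parameters converge and that $U$ and $Y$ tend to zero. Thus $\mathcal L(\theta(t))\to\mathcal L_*$. ∎
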